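\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\err}{dis}
\DeclareMathOperator{\sco}{sc}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\title{Private Correlation Clustering into $k$ Clusters\\
with Error Independent of the Size of the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
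We show that a complete signed graph can be privately partitioned into at most
$k$ clusters with an additive error that does not depend on the number $n$ of
vertices. The best previous bound was $\tilde O(n)$. For fixed parameters, we give
a polynomial-time $\epsilon$-differentially private $(1+\xi)$-approximation with
additive error $O(k\log^2k/(\xi\epsilon^2))$, and a one-round locally private one
with additive error $O(k\log^2k/(\xi^3\epsilon^4))$. For $k\ge3$ and small $\xi$,
we prove that both bounds are optimal up to an absolute constant. We also release,
in time polynomial in all parameters, a synthetic graph that preserves the costs
of all $k$-clusterings with an additive error independent of $n$. This extends to
fully dynamic graphs under continual observation.
\end{abstract}

\section{Introduction}

In correlation clustering \citep{BBC}, each pair among $n$ objects is labeled
similar or dissimilar, and we look for a partition that contradicts few labels.
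Often the objects fall into a few groups, such as the factions in a community or
the subtypes of a disease, and the partition must have at most $k$ parts. This
problem is called MinDis$[k]$. For constant $k$ it has a polynomial-time
approximation scheme \citep{GG,KS}.

The labels may describe personal relationships, which motivated \citet{BEK} to
study correlation clustering under edge-level differential privacy. A private
algorithm returns a clustering of cost at most $\alpha\cdot\OPT+\Delta$, and the
additive error $\Delta$ measures the price of privacy. \citet{BEK} released a
synthetic graph that preserves the cost of each $k$-clustering up to
$\tilde O(kn^{3/2}/\epsilon)$. This gave them a private approximation scheme for
MinDis$[k]$, and, after merging small clusters, their algorithm for an
unrestricted number of clusters. They asked whether an efficient algorithm can
match the additive error of the exponential mechanism.

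Later work reduced the error to nearly linear. For an unrestricted number of
clusters, \citet{Liu} obtained $\tilde O(n^{3/2})$, and \citet{CFL} obtained
$\tilde O(n)$ with a constant ratio, together with an $\Omega(n)$ lower bound.
For fixed $k$, the best result is due to \citet{EKK}: ratio $1+\xi$ and additive
error $\tilde O(n)$ under $(\epsilon,\delta)$-privacy. They list no lower bound
for this case. Their algorithm rests on releasing all cuts of a graph, a task for
which linear error is unavoidable \citep{EKK,LM}.

We determine the optimal additive error of MinDis$[k]$ on complete graphs and
attain it in polynomial time. It does not grow with $n$.

\subsection{Our results and techniques}

The standard analysis of the exponential mechanism \citep{MT} over all
$k$-clusterings gives additive error $O(n\log k/\epsilon)$. If a factor $1+\xi$ is
allowed, the true benchmark is far lower. We identify it in the central model, and
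in the local model where each label is held by a separate user who trusts nobody.

\begin{theorem}[Informal]\label{thm:introlb}
Let $k\ge3$, let $\xi$ be below an absolute constant, and let $n$ be large.
A $(1+\xi)$-approximation for MinDis$[k]$ has expected additive error
$\Omega(k\log^2k/(\xi\epsilon^2))$ if it is $\epsilon$-differentially private, and
$\Omega(k\log^2k/(\xi^3\epsilon^4))$ if it is $\epsilon$-locally private.
\end{theorem}

The first bound also holds for approximate privacy with $\delta\le\epsilon/(500k)$,
and the second allows any number of rounds. Our main result matches both.

\begin{theorem}\label{thm:intromain}
For all fixed $k\ge2$ and $\xi,\epsilon\in(0,1]$, there is a polynomial-time
$\epsilon$-differentially private algorithm whose output $x$ on a complete graph
$G$ satisfies
\[ \E\,\err(x,G)\le(1+\xi)\OPT+O\Big(\frac{k\log^2k}{\xi\epsilon^2}\Big). \]
There is also a one-round $\epsilon$-locally private algorithm with additive error
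$O(k\log^2k/(\xi^3\epsilon^4))$. The hidden constants in both errors are absolute.
\end{theorem}

For constant success probability, the running time is
$n^{O(1)}2^{\tilde O(k/(\xi\epsilon)^2)}$. Even without privacy, this improves the
dependence on $k$ in the $n^22^{O(k^6/\xi^2)}$ time scheme of \citet{KS}. A
polynomial dependence on $k$ is unlikely, since the case $k=n$ is APX-hard
\citep{CGW}. For large $k$ or small $\epsilon$ we give a second algorithm, whose
error is larger but still independent of $n$.

\begin{theorem}[Informal]\label{thm:introsynth}
One round of $\epsilon$-locally private reports suffices to compute, in time
polynomial in all parameters, a complete signed graph $H$ with the following
property. With probability $0.99$ there is an offset $\Lambda\ge0$ such that every
$k$-clustering $x$ satisfies
\[ \err(x,H)+\Lambda=(1\pm\xi)\err(x,G)\pm(k/\xi)^{O(1)}\,\tilde O(\epsilon^{-4}). \]
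\end{theorem}

Any non-private algorithm can be run on $H$ with almost no loss in its ratio.
The same holds for a graph whose labels change during $T$ time steps, with an
extra factor polylogarithmic in $T$ in the additive error. Completeness of the
graph is essential: every signed path has a perfect $2$-clustering, so the
$\Omega(n)$ lower bound of \citet{BEK} for paths applies already to $k=2$.

The reason why $n$ disappears is that moving a vertex out of a cluster of size $s$
changes about $s$ pairs. Noise can therefore mislead us only about vertices in
small clusters, which are few, and about vertices which already pay a lot in the
optimum. Lemma~\ref{lem:count} makes this precise by bounding a partition function
over all $k$-clusterings independently of $n$.

The algorithmic difficulty is that a noisy copy of $G$ has optimum $\Theta(n^2)$
even if $\OPT=0$, so running an approximation scheme on it is useless. Instead we
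peel off large clusters, recovering the exact optimal label of all but
$k^{O(1)}(\sqrt{\OPT}+\tilde O(\epsilon^{-2}))$ vertices. This gives
Theorem~\ref{thm:introsynth}. Two sampling steps then produce a list of clusterings,
of length independent of $n$, which contains a $(1+\xi)$-approximation with
\emph{no} additive error. All of the additive error in Theorem~\ref{thm:intromain}
comes from choosing a member of this list.

Several ingredients have non-private origins. Separating clear-cut vertices from
ambiguous ones, and charging the latter to the optimum, is the method of
\citet{GG} and \citet{KS}. Greedy completion guided by an exhaustively labeled
sample goes back to \citet{AKK}, \citet{GGR} and \citet{MS08}. Spectral recovery
and peeling of large clusters come from planted models \citep{McS,ACX}. Planted
partitions have also been recovered from noisy labels \citep{MS10} and under edge
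privacy \citep{MNVT}. In contrast to these recovery results, we assume nothing
about the input graph.

Two questions remain open. We have not optimized the polynomial in $k/\xi$ in
Theorem~\ref{thm:introsynth} and do not know the best one. We also do not know
whether the bounds of Theorem~\ref{thm:intromain} are attainable in time
polynomial in $1/\epsilon$.

\section{Preliminaries}

Throughout, $2\le k\le n$, $\xi,\epsilon\in(0,1]$ and $\beta\in(0,1/2]$. The letter
$C$ without an index denotes a sufficiently large absolute constant, and
$\|\cdot\|$ is the spectral norm. Running times assume real arithmetic.

\subsection{Correlation clustering}

\begin{definition}
A complete signed graph $G$ on a set $V$ of $n$ vertices is given by a symmetric
matrix $A$ with zero diagonal and entries $\pm1$ elsewhere. A \emph{$k$-clustering}
is a map $x\colon V\to[k]$. Its cost $\err(x,G)$, or just $\err(x)$, counts the
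positive pairs that $x$ separates and the negative pairs that $x$ joins. The
minimum cost is $\OPT$. The \emph{distance} $d(x,y)$ is the number of pairs joined
by exactly one of $x$ and $y$.
\end{definition}

For a symmetric matrix $M$, let $\sco_M(x)$ be the sum of $M_{uv}$ over the pairs
$\{u,v\}$ joined by $x$. If $E^+$ is the set of positive pairs, then
\begin{equation}\label{eq:basic}
\err(x)=|E^+|-\sco_A(x),\qquad |\err(x)-\err(y)|\le d(x,y)\le\err(x)+\err(y).
\end{equation}
We fix an optimal $k$-clustering $x^*$ with clusters $C_1,\dots,C_k$, some of which
may be empty. Let $c(v)$ be the number of its disagreements at $v$, so
$\sum_vc(v)=2\OPT$. Put $f_j(v)=\sum_{u\in C_j}A_{uv}$.

\begin{observation}\label{obs:local}
If $v\in C_i$ and $j\ne i$, then
$f_i(v)-f_j(v)\ge\max\{0,\ |C_i|+|C_j|-1-2c(v)\}$.
\end{observation}
\begin{proof}
Moving $v$ to $C_j$ increases the cost by $f_i(v)-f_j(v)$, so this number is
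non-negative. It equals $|C_i|-1+|C_j|$ if $v$ has no disagreements, and each
disagreement lowers it by at most $2$.
\end{proof}

For a clustering $x$ and a set $Y\subseteq V$, fix a most frequent label on $Y$.
The vertices of $Y$ with any other label form the \emph{minority} of $Y$.

\begin{observation}\label{obs:minor}
If $M$ is the minority of $Y$, then $x$ separates at least $|M||Y|/4$ pairs in $Y$.
\end{observation}
\begin{proof}
Each vertex of $M$ is separated from at least half of $Y$, and each pair is counted
at most twice.
\end{proof}

\begin{proposition}[\citet{GG}; \citet{DGR}]\label{prop:nonprivate}
For constant $k$ and $\xi$, MinDis$[k]$ on complete graphs has a polynomial-time
$(1+\xi)$-approximation. For arbitrary $k$, it has a polynomial-time
$O(1)$-approximation.
\end{proposition}

\subsection{Differential privacy}

\begin{definition}
Two graphs are \emph{neighboring} if they differ in one label. An algorithm is
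\emph{$(\epsilon,\delta)$-differentially private} (DP) if its output laws on
neighboring graphs satisfy $\mu_G(S)\le e^\epsilon\mu_{G'}(S)+\delta$ for all
events $S$. For $\delta=0$ we write $\epsilon$-DP.

In a \emph{local protocol}, the label of each pair is held by its own user. The
users write discrete messages on a public board, in any number of rounds, and the
output is computed from the board. The protocol is \emph{$\epsilon$-local} if the
contents of the board are $\epsilon$-DP.
\end{definition}

We use composition, post-processing and group privacy as stated by \citet{DR}.
Our algorithms mostly see the graph through independent noisy copies.

\begin{definition}
For $b\ge1$, a \emph{$b$-view} of $G$ is a random symmetric matrix $B$ with zero
diagonal and independent entries above it, such that $\E B=A$ and $|B_{uv}|\le b$.
\end{definition}

Randomized response \citep{War} with parameter $\epsilon\le1$ is $\epsilon$-local
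and yields a $(3/\epsilon)$-view: each user flips their label with probability
$1/(1+e^\epsilon)$ and multiplies it by $(e^\epsilon+1)/(e^\epsilon-1)$. Several
independent views can be collected in a single round.

\begin{proposition}[\citet{Hoe}; \citet{Ver}]\label{prop:conc}
The following hold.
\begin{enumerate}
\item[(a)] Let $B$ be a $b$-view, and let $Z$ be a sum of $\pm(B_{uv}-A_{uv})$ over
$d$ distinct pairs, with fixed signs. For $\eta,h>0$ we have
$\Pr[Z>\eta d+h]\le e^{-2\eta h/b^2}$. In particular,
$\Pr[Z>\eta m]\le e^{-\eta^2m/(2b^2)}$ for $m\ge d$.
\item[(b)] The mean of $t$ numbers drawn without replacement from a list in
$[-1,1]$ differs from the mean of the list by more than $\eta$ with probability at
most $2e^{-\eta^2t/2}$.
\item[(c)] A symmetric $m\times m$ matrix with zero diagonal and independent
centered entries in $[-2b,2b]$ above it has norm $O(b\sqrt{m+\ln(1/\beta)})$ with
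probability at least $1-\beta$.
\end{enumerate}
\end{proposition}
Part (a) is Markov's inequality for $e^{\theta Z}$ with $\theta=2\eta/b^2$, using
$\E e^{\theta Z}\le e^{\theta^2b^2d/2}$.

\section{Lower bounds for complete graphs}\label{sec:lb}

\paragraph{The instances.}
Let $q\ge2$ and $s=4g$ for an integer $g\ge1$. There are $q$ \emph{anchors}
$K_1,\dots,K_q$, each a positive clique on $s$ vertices, and a set $W$ made of $g$
groups of $q$ vertices. A map $\pi\colon W\to[q]$ is a bijection on each group.
Each $v\in W$ has $\deg(v)$ positive \emph{hidden} edges into $K_{\pi(v)}$. All
other pairs are negative. The $q$-clustering $x_\pi$ has the clusters
$K_i\cup\pi^{-1}(i)$, and $\err(x_\pi)\le2s|W|$.

For a $q$-clustering $x$, let $\Phi_x(v,i)$ be the fraction of $K_i$ that lies in
the cluster of $v$.

\begin{lemma}\label{lem:anchor}
For each $q$-clustering $x$ there is a number $z(x)\ge0$ such that
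\begin{align*}
\err(x)-\err(x_\pi)&\ge z(x)+2\sum_{v\in W}\deg(v)\big(1-\Phi_x(v,\pi(v))\big),\\
\sum_{v\in W}\sum_{i=1}^q\Phi_x(v,i)&\le|W|+z(x)/s.
\end{align*}
\end{lemma}
\begin{proof}
Suppose that cluster $j$ contains $n_{ij}$ vertices of $K_i$ and $w_j$ vertices of
$W$, and let $a_j=\sum_in_{ij}$. Define the non-negative numbers
\[ z'=qs^2-\sum_{i,j}n_{ij}^2,\qquad
   z(x)=\tfrac12\Big(\sum_j(a_j+w_j)^2-q(s+g)^2\Big). \]
Without hidden edges, the score of $x$ would be
$\sum_{i,j}n_{ij}^2-\frac12\sum_j(a_j+w_j)^2$ plus a constant. Hence
$\err(x)-\err(x_\pi)$ equals $z'+z(x)$ plus twice the number of hidden edges that
$x$ separates.

Let $i=\pi(v)$ and $\Phi=\Phi_x(v,i)$. Sum $\mathbf 1[x(u)=x(v)]-\Phi$ over the
hidden neighbors $u$ of $v$. At most $s\Phi$ terms are positive, so $x$ joins at
most $\deg(v)\Phi+s\Phi(1-\Phi)$ hidden edges of $v$. We have
$s\Phi(1-\Phi)\le(s^2-\sum_jn_{ij}^2)/s$, so these last terms add up to at most
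$gz'/s=z'/4$ over all $v$. The first inequality follows.

The left side of the second inequality is $\sum_ja_jw_j/s$. Since
$\sum_ja_j^2\ge qs^2$ and $\sum_jw_j^2\ge qg^2$, we have
$\sum_ja_jw_j\le z(x)+qgs$.
\end{proof}

\paragraph{The lower bounds.}
\begin{theorem}\label{thm:lb}
There is an absolute constant $\xi_0>0$ with the following property. Let $k\ge3$,
$\xi\le\xi_0$ and $n\ge n_0(k,\xi,\epsilon)$. Suppose that an algorithm for
MinDis$[k]$ has expected cost at most $(1+\xi)\OPT+\Delta$ on all complete graphs
with $n$ vertices.
\begin{enumerate}
\item If it is $(\epsilon,\delta)$-DP with $\delta\le\epsilon/(500k)$, then
$\Delta=\Omega(k\log^2k/(\xi\epsilon^2))$.
\item If it is $\epsilon$-local, then $\Delta=\Omega(k\log^2k/(\xi^3\epsilon^4))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q=k-1$. The algorithm yields one for MinDis$[q]$ on $N\le n/(k+1)$ vertices,
with the same guarantees. To see this, pad the input with a positive clique on
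$n-N$ vertices, negative to everything else. In the output, some label appears on
at least $N$ padding vertices. Each original vertex with this label has at least
$N$ disagreements with the padding, and relabeling it costs at most $N$ on the
original graph. Moreover, the $k$-cluster optimum of the padded graph is at most
the $q$-cluster optimum of the original one.

We use the instances above with uniformly random $\pi$. Let $c_0=e^{-12}$,
$\xi_0=c_0^3/200$ and $s=4\lfloor c_0t/(16\xi)\rfloor$, where $t\ge1$ depends on
the model. Then $4t\le c_0t/(8\xi)\le s\le c_0t/(4\xi)$.
\begin{itemize}
\item In the central model, $t=\lfloor(8+\ln(q-1))/(8\epsilon)\rfloor$, and the
hidden edges of $v$ lead to the first $t$ vertices of $K_{\pi(v)}$.
\item In the local model, $t=\lfloor c_0(8+\ln(q-1))/(256\xi\epsilon^2)\rfloor$, and
each pair between $v$ and $K_{\pi(v)}$ is a hidden edge independently with
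probability $t/s$. Here $t\ge4/c_0^2$.
\end{itemize}
In both cases $\E|\deg(v)-t|\le c_0t/2$, as the left side is $0$ or at most
$\sqrt t$.

Let $x$ be the output, $v$ a random vertex of $W$, and $u$ a random other vertex of
its group. Put $p=\E\Phi_x(v,\pi(v))$, $p'=\E\Phi_x(v,\pi(u))$ and
$y=\E z(x)/(s|W|)$. By Lemma~\ref{lem:anchor}, $p+(q-1)p'\le1+y$. We claim that
\begin{equation}\label{eq:claim} 1-p+y\ge c_0. \end{equation}
Otherwise $p>1-c_0$ and $p'<c_0/(q-1)$. Let $\pi'$ be $\pi$ with its values at $u$
and $v$ exchanged. By symmetry, the statistic $\Phi_x(v,\pi(v))\in[0,1]$ has mean
$p$ when the input is generated from $\pi$, and mean $p'$ when it is generated from
$\pi'$.

In the central model these two inputs differ in $4t$ labels, and
$e^{4\epsilon t}\le e^4\sqrt{q-1}$ and $\epsilon t\le\sqrt{q-1}$. Group privacy gives
the contradiction
\[ p\le e^{4\epsilon t}(p'+4t\delta)\le e^{-8}+4e^4(q-1)\delta/\epsilon<\tfrac12. \]

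In the local model, fix $\pi,u,v$. The two inputs have product laws $\mu$ and
$\mu'$, whose probabilities of a positive label differ by $t/s$ on $4s$ pairs and
agree elsewhere. Given the labels, the probability of a board $\tau$ has the form
$\prod_e\ell_e(\tau,A_e)$. By privacy, $\ell_e(\tau,1)$ and $\ell_e(\tau,-1)$ are
within a factor $e^\epsilon$ for every possible board. The likelihood ratio of the
board under $\mu'$ and $\mu$ is therefore $\prod_eL_e$, where $L_e$ is the ratio
obtained by changing only the law of the pair $e$. Thus $\E_\mu L_e=1$ and
$|L_e-1|\le(e^\epsilon-1)t/s\le2\epsilon t/s\le1/2$. Using
$-\ln L\le(1-L)+(1-L)^2$ for $L\ge1/2$, the Kullback--Leibler divergence between
the two laws of the board is
\[ \sum_e\E_\mu[-\ln L_e]\le16\epsilon^2t^2/s\le128\xi\epsilon^2t/c_0
   \le4+\tfrac12\ln(q-1). \]
By data processing and convexity, its average over $\pi,u,v$ is at least the
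divergence between Bernoulli variables with means $p$ and $p'$. The latter is at
least $p\ln(1/p')-\ln2>5+\frac12\ln(q-1)$, a contradiction. This proves
\eqref{eq:claim}.

Lemma~\ref{lem:anchor}, \eqref{eq:claim} and $s\ge2t$ give
\[ \E[\err(x)-\err(x_\pi)]\ge|W|\big(ys+2t(1-p)-c_0t\big)\ge c_0t|W|. \]
The optimum is at most $\err(x_\pi)$, and $\xi\err(x_\pi)\le2\xi s|W|\le c_0t|W|/2$.
Hence $\Delta\ge c_0t|W|/2=\Omega(qt^2/\xi)$. Substituting the two values of $t$
finishes the proof.
\end{proof}

\section{Synthetic graph release for $k$-clusterings}\label{sec:synth}

\subsection{Peeling off large clusters}

Let $0<\rho\le1/(400k^2)$, and define
\[ L_0=Cb^2\rho^{-6}\ln\frac b{\rho\beta},\qquad
   L=\max\{L_0,\ 3\sqrt{\OPT}/\rho\}. \]
Algorithm~\ref{alg:peel} uses only $L_0$. It keeps a pool $U_j$ of vertices. Stage
$j$ finds a set $P_j$ close to a cluster, and splits the pool into vertices that
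clearly belong to it ($F_j$), vertices that clearly do not ($U_{j+1}$), and
doubtful vertices ($D_j$).

\begin{algorithm}[ht]
\caption{Peeling, using $2k$ independent $b$-views}\label{alg:peel}
Let $U_1=V$. For $j=1,\dots,k$, let $m_j=|U_j|$ and do the following.
\begin{enumerate}
\item If $m_j<L_0$, stop.
\item Take a fresh view $B$. Let $N$ be the matrix on $U_j$ with entries
$(1+B_{uv})/2$ and ones on the diagonal, and let $N'$ be its singular value
decomposition truncated to rank $k$. Put $P(u)=\{v:N'_{uv}\ge1/2\}$.
\item Choose $P_j=P(u)$ such that $|P_j|\ge m_j/(2k)$ and at least $m_j/(2k)$
vertices $u'$ have $|P_j\sd P(u')|\le2\rho m_j/3$. If there is none, stop.
\item For $v\in U_j$, let $\inn(v)$ count its negative edges to $P_j$ and its
positive edges to $U_j\setminus P_j$. Let $\out(v)$ count its positive edges to
$P_j$. Both are affine in $A$; estimate them by substituting a fresh view for $A$.
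\item Let $F_j$ contain the vertices whose estimate of $\inn$ is at most
$3\rho m_j$. Let $U_{j+1}$ contain the other vertices whose estimate of $\out$ is at
most $3\rho m_j$. Let $D_j$ be the rest of $U_j$.
\item If $|F_j\sd P_j|>3\rho m_j$ or $|D_1\cup\dots\cup D_j|>\rho m_j$, discard
this stage and stop. Otherwise stage $j$ is \emph{completed}.
\end{enumerate}
\end{algorithm}

Call a run \emph{accurate} if, whenever the corresponding steps are reached,
$\|N-\E N\|\le\rho m_j/2$ and all estimates in step~4 are within $\rho m_j$ of their
true values. Each view is independent of the sets on which it is used, and
$m_j\ge L_0$. So by Proposition~\ref{prop:conc}, a stage violates these conditions
with probability at most $\beta/(2k)+4m_je^{-\rho^2m_j/(2b^2)}\le\beta/k$. The run
is therefore accurate with probability at least $1-\beta$. The union bound in each
stage ranges only over the current pool, which is why $L_0$ does not involve $n$.

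\begin{lemma}\label{lem:peel}
In an accurate run there is $\ell\in\{0,\dots,k\}$ such that the first $\ell$
stages are completed and, after renaming the labels of $x^*$:
\begin{enumerate}
\item $F_j\subseteq C_j$ for all $j\le\ell$;
\item $|U_{\ell+1}|<L$ and $|V\setminus(F_1\cup\dots\cup F_\ell)|\le2L$;
\item $\sum_{j\le\ell}m_j|D_j|\le L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $v$ \emph{light} if $c(v)\le\rho L$ and \emph{heavy} otherwise. There are at
most $2\OPT/(\rho L)\le\rho L$ heavy vertices. We maintain the invariant that the
light vertices of $U_j$ are exactly the light vertices of $C_j\cup\dots\cup C_k$,
and that $D_1,\dots,D_{j-1}$ contain only heavy vertices. Consider a stage with
$m=m_j\ge L$.

\emph{The set $P_j$ is close to a cluster.} Let $X$ be the $0/1$ matrix on $U_j$
indicating $x^*(u)=x^*(v)$. It has rank at most $k$, and
$\|\E N-X\|\le\sqrt{2\OPT}\le\rho m/2$. Hence $\|N-X\|\le\rho m$ and
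$\|N'-X\|\le2\rho m$. As $N'-X$ has rank at most $2k$, its squared Frobenius norm
is at most $8k\rho^2m^2$. Therefore
\[ \sum_{u\in U_j}|P(u)\sd(C_{x^*(u)}\cap U_j)|\le32k\rho^2m^2. \]
Call $u$ good if its term is at most $\rho m/3$. At most $96k\rho m<m/(4k)$
vertices are not good. Some cluster has at least $m/k$ vertices in $U_j$, and each
good one among them qualifies in step~3. Conversely, any set that qualifies is
within $2\rho m/3$ of $P(u')$ for a good $u'$. So $P_j$ exists and is within
$\rho m$ of $C_i\cap U_j$ for some $i$. This intersection has more than $\rho L$
vertices, so $i\ge j$ by the invariant, and we rename labels to get $i=j$. The
vertices of $C_j\setminus U_j$ are heavy, so $|P_j\sd C_j|\le2\rho m$.

\emph{The stage is completed.} Let $v\in U_j$ have $c(v)\le\rho m$. If $v\in C_j$,
then $\inn(v)\le2\rho m$ and $v\in F_j$. Otherwise $\out(v)\le2\rho m$ and
$\inn(v)\ge|P_j|-1-\out(v)>4\rho m$, so $v\in U_{j+1}$. This preserves the
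invariant and shows that $c(v)>\rho m$ on $D_j$. It also shows that $F_j$ and $C_j$
have the same light vertices, whence $|F_j\sd P_j|\le3\rho m$. Both tests in step~6
are passed.

\emph{No vertex is mislabeled.} Let $v\in F_j$, so that $\inn(v)\le4\rho m$. Then
\[ f_j(v)\ge|P_j|-1-2\inn(v)-|P_j\sd C_j|\ge m/(2k)-11\rho m>6\rho m. \]
For $i>j$ we have $f_i(v)\le\inn(v)+|C_i\cap P_j|+|C_i\setminus U_j|\le6\rho m$.
For $i<j$, the vertex $v$ lies in $U_{i+1}$ and so has at most $4\rho m_i$ positive
edges to $P_i$. This gives $f_i(v)\le11\rho m_i-|P_i|<0$. By
Observation~\ref{obs:local}, $v\in C_j$.

Let $\ell$ be the number of stages with $m_j\ge L$. Then $|U_{\ell+1}|<L$; for
$\ell=k$ this holds because $U_{k+1}$ contains only heavy vertices. The other
vertices outside $F_1\cup\dots\cup F_\ell$ are heavy, which gives the second
statement. Finally, $\sum_{j\le\ell}m_j|D_j|\le2\OPT/\rho\le L^2$.
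\end{proof}

\subsection{The synthetic graph}

\begin{algorithm}[ht]
\caption{Release of a synthetic graph, using $2k+1$ independent $b$-views}
\label{alg:synth}
Run Algorithm~\ref{alg:peel} with $\rho=\xi/(400k^2)$. Below, $i$ and $j$ range over
the completed stages. Let $R=V\setminus\bigcup_jF_j$ and let $B$ be a fresh view.
Define $H$ on three kinds of pairs.
\begin{enumerate}
\item Pairs inside $F_j$ are positive, and pairs between $F_j$ and $U_{j+1}$ are
negative.
\item For $v\in D_i$ and $j\ge i$, the number of positive edges from $v$ to $F_j$ is
the integer in $[0,|F_j|]$ closest to $\sum_{u\in F_j}(1+B_{uv})/2$. Their endpoints
are arbitrary.
\item Among the symmetric matrices $M$ on $R$ with zero diagonal and entries in
$[-1,1]$, minimize $\|M-B|_R\|$ up to an additive $1$. Label the pairs inside $R$
independently, with means $M_{uv}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:synth}
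Algorithm~\ref{alg:synth} runs in polynomial time. With probability at least
$1-4\beta$, there is $\Lambda\ge0$ such that every $k$-clustering $x$ satisfies
\[ |\err(x,H)+\Lambda-\err(x,G)|\le\xi\err(x,G)+2L_0^2. \]
With views from randomized response it is a one-round $\epsilon$-local protocol,
and $L_0^2=(k/\xi)^{O(1)}\epsilon^{-4}\log^2\frac1{\epsilon\beta}$.
\end{theorem}
\begin{proof}
Step~3 is a semidefinite program. For privacy, give each view the budget
$\epsilon/(2k+1)$, so that $b=O(k/\epsilon)$. Assume that the peeling is accurate.
The three kinds of pairs partition all pairs, and we compare $G$ and $H$ on each
kind. We also have to cover the completed stages after stage $\ell$, since the
algorithm does not know $\ell$.

\emph{First kind.} Let $\mathcal E$ be the set of such pairs on which $G$ and $H$
differ, and let $\Lambda=|\mathcal E|$. Let $\mathcal Q$ be the set of such pairs on
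which $x$ disagrees with $H$, and $\mathcal Q_j$ its part from stage $j$. On these
pairs, $x$ pays $|\mathcal Q|$ in $H$ and
$\Lambda+|\mathcal Q|-2|\mathcal E\cap\mathcal Q|$ in $G$.

Let $M_j$ be the minority of $F_j$, and let $N_j$ be the set of vertices of
$U_{j+1}$ that carry the most frequent label of $F_j$. Every pair in $\mathcal Q_j$
meets $M_j\cup N_j$. Step~6 ensures $|F_j|\ge m_j/(4k)$, so by
Observation~\ref{obs:minor},
\begin{equation}\label{eq:Q}
|\mathcal Q_j|\ge\frac{|M_j||F_j|}4+\frac{|N_j||F_j|}k
\ge\frac{(|M_j|+|N_j|)\,m_j}{8k^2}.
\end{equation}
Vertices of $F_j$ have $\inn(v)\le4\rho m_j$ and vertices of $U_{j+1}$ have
$\out(v)\le4\rho m_j$. So each of them lies in at most
$4\rho m_j+|F_j\sd P_j|\le7\rho m_j$ pairs of $\mathcal E$ from stage $j$. Together
with \eqref{eq:Q}, this gives $2|\mathcal E\cap\mathcal Q|\le112k^2\rho|\mathcal Q|$.

\emph{Second kind.} For $v\in D_i$ and $j\ge i$ we have $|F_j|\le m_i$ and
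$m_i\ge L_0$. By Proposition~\ref{prop:conc}(a) and a union bound over at most
$km_i$ choices of $(v,j)$ for each $i$, with probability $1-\beta$ all the counts
in step~2 are within $\rho^3m_i$ of those in $G$. If $M_j$ were empty, the cost of
the pairs between $v$ and $F_j$ would depend only on the count. In general, their
costs in $G$ and $H$ thus differ by at most $\rho^3m_i+2|M_j|$.

For each $j$ there are at most $\rho m_j$ such vertices $v$, so by \eqref{eq:Q} the
terms $2|M_j|$ sum to at most $16k^2\rho|\mathcal Q|$. The other terms sum to at
most $k\rho^3\sum_im_i|D_i|\le2k\rho^3L^2$. Here we used Lemma~\ref{lem:peel} for
$i\le\ell$, and the fact that all later stages take place inside $U_{\ell+1}$.

\emph{Third kind.} We have $|R|\le2L$, and $A|_R$ is feasible in step~3. Apply
Proposition~\ref{prop:conc}(c) to the view and to the rounding. With probability
$1-2\beta$, the matrices of $G$ and $H$ on $R$ differ by a matrix $Z$ of norm
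$O(b\sqrt L)$. If $\mathbf 1_a$ indicates the vertices of $R$ with label $a$, the
two costs differ by
\[ \tfrac14\Big|2\sum_a\mathbf 1_a^\top Z\mathbf 1_a-\mathbf 1^\top Z\mathbf 1\Big|
   \le|R|\,\|Z\|=O(bL^{3/2})\le\rho^3L^2. \]

Let $\Delta=|\err(x,H)+\Lambda-\err(x,G)|$. Since $|\mathcal Q|\le\err(x,H)$ and
$L^2\le L_0^2+9\OPT/\rho^2$,
\[ \Delta\le128k^2\rho\,\err(x,H)+3k\rho^3L^2
   \le0.32\,\xi\err(x,H)+0.04\,\xi\OPT+L_0^2. \]
The theorem follows from $\err(x,H)\le\err(x,G)+\Delta$ and $\OPT\le\err(x,G)$.
\end{proof}

The offset $\Lambda$ is not needed for optimization. It has sensitivity $1$ once
the sets $F_j$ and $U_j$ are public, so a trusted curator can also release it with
Laplace noise.

\section{Differentially private algorithms for MinDis$[k]$}\label{sec:alg}

\subsection{A short list with no additive error}

We complete the partial clustering of Lemma~\ref{lem:peel} in two steps. The first
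labels all remaining vertices except those that can be charged to the optimum. The
second labels the rest greedily. Fix $\eta\le1/100$ and $\Gamma\ge1$, and let
\[ K=\lceil Cbk\Gamma^2/\eta\rceil,\qquad
   t=\lceil Cb^2\eta^{-2}\ln(K/\beta)\rceil. \]

\begin{algorithm}[ht]
\caption{Labeling the clear vertices, using one $b$-view $B$}\label{alg:thin}
Input: disjoint sets $F_1,\dots,F_k$ of labeled vertices, possibly empty. Let $R$ be
the set of unlabeled vertices, $r=|R|$ and $w=r/K$. If $r=0$, stop.
\begin{enumerate}
\item For each $j$, guess uniformly at random a number $\hat r_j\in\{0,w,\dots,Kw\}$,
a size in $\{0,\dots,\min(t,r)\}$, and a set $S_j\subseteq R$ of that size. Give the
label $j$ to $S_j$, resolving overlaps arbitrarily.
\item For $v\in R$ and each $j$, let
\[ \hat f_j(v)=\sum_{u\in F_j}B_{uv}+\frac{\hat r_j}{|S_j|}\sum_{u\in S_j}B_{uv},
   \qquad a_j=\frac{|F_j|+\hat r_j}{100}+\frac t{500}+3w, \]
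where the second term of $\hat f_j(v)$ is $0$ if $S_j=\emptyset$.
\item Give the label $i$ to an unlabeled $v$ if
$\hat f_i(v)-a_i>\hat f_j(v)+a_j$ for all $j\ne i$.
\end{enumerate}
\end{algorithm}

Write $R_j=R\cap C_j$ and $r_j=|R_j|$. Call the guess \emph{correct} if, for all
$j$, we have $\hat r_j=w\lfloor r_j/w\rfloor$ and $S_j\subseteq R_j$, where $S_j$ is
empty if $w>\max(r_j,t)$ and has size $\min(r_j,t)$ otherwise.

\begin{lemma}\label{lem:thin}
Suppose that $F_j\subseteq C_j$ for all $j$ and $0<r\le\Gamma(\sqrt{\OPT}+t)$. The
guess is correct with probability at least $\exp(-O(kt\log K))$. Given a correct
guess, the following holds with probability at least $1-2\beta$. Let $R'$ be the
set left unlabeled, and let $y$ extend the assigned labels by $x^*$ on $R'$. Then
\[ \err(y)\le(1+\eta)\OPT,\qquad\sum_j|R'\cap C_j|^2\le14\,\OPT,\qquad
   t|R'|\le7\,\OPT. \]
\end{lemma}
\begin{proof}
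Suppose that the size of a non-empty $S_j$ is right. If $w>t$, then $r_j\ge w$ and
$S_j\subseteq R_j$ has probability $\binom{r_j}t/\binom rt\ge(eK)^{-t}$. If
$w\le t$, then $r\le Kt$ and the probability is at least
$1/\binom{Kt}t\ge(eK)^{-t}$. So the guess is correct with probability at least
$((K+1)(t+1)(eK)^t)^{-k}$. Given a correct guess, each $S_j$ is a uniform subset of
$R_j$ of its size, independent of $B$.

\emph{Accuracy of the estimates.} We have
$100b^2\ln(2rk/\beta)\le100b^2\ln(200b^2Kk/\beta)+w\le t/1000+w$. By
Proposition~\ref{prop:conc}(a), with probability $1-\beta$,
\begin{equation}\label{eq:lin}
\Big|\sum_{u\in F_j}(B_{uv}-A_{uv})\Big|\le\frac{|F_j|}{200}+\frac t{1000}+w
\qquad\text{for all }v\in R\text{ and all }j.
\end{equation}
Call $v\in R$ \emph{unlucky} if, for some $j$, the second term of $\hat f_j(v)$
differs from $\sum_{u\in R_j}A_{uv}$ by more than $r_j/100+t/1000+w$. This cannot
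happen if $S_j=\emptyset$. Otherwise, rounding $r_j$ down to $\hat r_j$ accounts for
at most $w$. If $S_j=R_j$, the remaining error is at most the absolute value of a
sum of at most $t$ noise terms. If $|S_j|=t$, it is at most $r_j$ times the error
of a mean over $t$ samples. Parts (a) and (b) of Proposition~\ref{prop:conc} show
that $v$ is unlucky with probability at most $4ke^{-\Omega(t/b^2)}\le\beta/(Kt)$.
So with probability $1-\beta$ there are at most $w/t$ unlucky vertices. Assume
this and \eqref{eq:lin}.

\emph{Lucky vertices.} A lucky $v\in R_i$ has $|\hat f_j(v)-f_j(v)|\le a_j$ for all
$j$. By Observation~\ref{obs:local}, the only label it can get is $i$. If it gets
none, then for some $j\ne i$,
\[ |C_i|+|C_j|-1-2c(v)\le f_i(v)-f_j(v)\le2a_i+2a_j
   \le\frac{|C_i|+|C_j|}{50}+\frac t{125}+12w. \]
If $|C_i|\ge\max(t,100w)$, this implies $|C_i|\le3c(v)$. Call such a vertex of $R'$
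\emph{ordinary}, and the other vertices of $R'$ \emph{exceptional}. The sum of
$|C_{x^*(v)}|$ over the ordinary vertices is at most $6\OPT$.

\emph{The case $w\le t/100$.} There are no unlucky vertices, so $y=x^*$. Each $R_j$
of size at most $t$ equals $S_j$, so there are no exceptional vertices. All three
bounds follow.

\emph{The case $w>t/100$.} Now $r=Kw>2\Gamma t$, so $r\le2\Gamma\sqrt{\OPT}$. By the
choice of $K$, we have $t<101kw\le\sqrt{\OPT}$. There are at most
$100kw+w/t\le\sqrt{\OPT}$ exceptional vertices. Hence
$\sum_j|R'\cap C_j|^2\le2\cdot6\OPT+2\OPT$ and $t|R'|\le6\OPT+\OPT$.

It remains to bound the damage when an unlucky $v\in R_i$ gets a label $j\ne i$.
The second term of each estimate errs by at most $2br$. Using \eqref{eq:lin} and
$f_j(v)\le f_i(v)$, we get
\[ a_i+a_j<\hat f_j(v)-\hat f_i(v)\le\frac{|F_i|+|F_j|}{200}+\frac t{500}+2w+4br, \]
so $|F_i|+|F_j|\le800br$. The wrong label affects only pairs between $v$ and
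$F_i\cup F_j\cup R$. Therefore
$d(y,x^*)\le801br\cdot w/t\le801br^2/K\le\eta\OPT$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $M$ be a symmetric matrix with entries in $[-b,b]$, and consider a partial
$k$-clustering with unlabeled set $R'$. In time
$n^{O(1)}\exp(O(b^2k\log^2k/\eta^2))\log(1/\beta)$ we can output a list of its
completions with the following property. For each fixed completion $y$, with
probability at least $1-\beta$, the list contains $x$ with
\[ \sco_M(x)\ge\sco_M(y)-4\eta\sum_j|R'\cap y^{-1}(j)|^2. \]
\end{lemma}
\begin{proof}
Let $r=|R'|>0$ and $r_j=|R'\cap y^{-1}(j)|$, and order $R'$ arbitrarily. Draw
$N=\lceil4b^2k\ln k/\eta^2\rceil$ independent uniform vertices $u_1,\dots,u_N$ of
$R'$, and try all $k^N$ values of $(y(u_1),\dots,y(u_N))$. For each of them, label
the vertices $v\in R'$ in order, choosing the label $j$ that maximizes
$g_j(v)+\hat h_j(v)$. Here $g_j(v)$ is the sum of $M_{uv}$ over the vertices $u$
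that already have the label $j$, and
\[ \hat h_j(v)=\frac rN\sum_{a=1}^NY_a,\qquad
   Y_a=\mathbf 1[u_a>v,\ y(u_a)=j]\,(M_{u_av}-\eta). \]

Consider the run with the true values. Let $h_j(v)$ be the sum of $M_{uv}$ over
$u\in R'$ with $u>v$ and $y(u)=j$, and let $e_j(v)=\hat h_j(v)-h_j(v)$. Transform
$y$ into the output one vertex at a time. Relabeling $v$ from $i=y(v)$ to $j$
changes the score by $g_j(v)+h_j(v)-g_i(v)-h_i(v)\ge e_i(v)-e_j(v)$. So the total
loss is at most the non-negative quantity
\[ \Psi=\sum_{v\in R'}\Big(\max_je_j(v)-e_{y(v)}(v)\Big). \]
Let $\theta=\eta/(4b^2)$. From $|Y_a|\le2b$ and $e^z\le1+z+z^2$ for $|z|\le1$, we
get $\E e^{\theta Y_a}\le1+\theta h_j(v)/r$, because the shift by $\eta$ cancels the
quadratic term. Thus $\E\exp(\theta Ne_j(v)/r)\le1$, and by Jensen's inequality
$\E\max_je_j(v)\le r\ln k/(\theta N)\le\eta r/k$. Also $\E e_i(v)\ge-\eta r_i$.
Hence $\E\Psi\le\eta r^2/k+\eta\sum_jr_j^2\le2\eta\sum_jr_j^2$. By Markov's
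inequality the run succeeds with probability at least $1/2$, and we repeat
$\lceil\log_2(1/\beta)\rceil$ times.
\end{proof}

For a view $B$, let
$Z_B(x,y)=\sco_{B-A}(x)-\sco_{B-A}(y)$. This is a signed sum of noise terms over
$d(x,y)$ pairs, so Proposition~\ref{prop:conc}(a) applies to it. By
\eqref{eq:basic},
\begin{equation}\label{eq:Z}
\err(x)-\err(y)=\sco_B(y)-\sco_B(x)+Z_B(x,y).
\end{equation}

\begin{theorem}\label{thm:list}
Let $\lambda=\ln(k/(\xi\epsilon))$ and
$J=\exp\big(O\big(k\lambda(\lambda+\ln(1/\beta))/(\xi\epsilon)^2\big)\big)$. There
is a one-round $(3\epsilon/4)$-local protocol that outputs at most $J$
$k$-clusterings in time $n^{O(1)}J$. With probability at least $1-\beta$, one of
them has cost at most $(1+\xi)\OPT$.
\end{theorem}
\begin{proof}
Collect $2k$ views with budget $\epsilon/(8k)$ each, and two views $B,B'$ with
budget $\epsilon/4$ each. The latter are $b$-views for $b=12/\epsilon$. Let
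$\eta=\xi/100$. Run Algorithm~\ref{alg:peel} on the first $2k$ views with
$\rho=1/(400k^2)$. In this run $L_0\le k^{O(1)}b^2\ln(kb/\beta)$, so
$2L\le\Gamma(\sqrt{\OPT}+t)$ for a suitable $\Gamma=k^{O(1)}$.

For each initial segment $F_1,\dots,F_\ell$ of the completed stages, including the
empty one, run Algorithm~\ref{alg:thin} with the view $B$. Repeat it
$\exp(O(kt\log K))$ times, so that on the segment given by Lemma~\ref{lem:peel} some
guess is correct with probability $1-\beta$. Complete each resulting partial
clustering by Lemma~\ref{lem:greedy} with $M=B'$, and output all completions. The
bounds on privacy, length and time are immediate.

Consider the segment given by Lemma~\ref{lem:peel}. If it covers $V$, the list
contains $x^*$. Otherwise take the first correct guess, and $R'$ and $y$ from
Lemma~\ref{lem:thin}. If $R'=\emptyset$, the list contains $y$. Otherwise it contains
$x$ with $\sco_{B'}(y)-\sco_{B'}(x)\le56\eta\OPT$. The view $B'$ is independent of
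$R'$ and $y$. By a union bound over the $k^{|R'|}$ completions, with probability
$1-\beta$,
\[ Z_{B'}(x,y)\le\eta d(x,y)+\frac{b^2}{2\eta}\Big(|R'|\ln k+\ln\frac1\beta\Big)
   \le\eta d(x,y)+\eta t|R'|. \]
Now \eqref{eq:basic} and \eqref{eq:Z} give
$(1-\eta)\err(x)\le(1+\eta)\err(y)+63\eta\OPT$, and so
$\err(x)\le(1+70\eta)\OPT$. The total failure probability is at most $6\beta$, and
we replace $\beta$ by $\beta/6$.
\end{proof}

\subsection{Optimal additive error}

Choosing from the list with the usual union bound would cost $(\log J)/\epsilon$ in
the central model, which is not optimal. In the local model it would bring back the
dependence on $n$ if we treated all pairs of clusterings alike. The next lemma
avoids both losses.

\begin{lemma}\label{lem:count}
For every $k$-clustering $y$ and $\theta\in(0,1]$,
\[ \sum_{x\colon V\to[k]}e^{-\theta d(x,y)}\le\exp(18k\ln^2k/\theta). \]
\end{lemma}
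\begin{proof}
Let $s_1,\dots,s_k$ be the cluster sizes of $y$. To specify $x$, choose its most
frequent label on each cluster of $y$, and then the minority vertices and their
labels. By Observation~\ref{obs:minor}, $d(x,y)$ is at least the sum of $s_i/4$ over
the minority vertices, where $i$ is the cluster of the vertex in $y$. So the sum in
the lemma is at most $k^k\prod_i(1+ke^{-\theta s_i/4})^{s_i}$.

For all $z\ge0$ we have $z\ln(1+ke^{-z})\le4\ln^2k$. Indeed, the left side is at
most $2\ln k\cdot\ln(k+1)$ for $z\le2\ln k$, and at most $ze^{-z/2}\le1$ otherwise.
With $z=\theta s_i/4$, the logarithm of our bound is at most
$k\ln k+16k\ln^2k/\theta$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\mathcal L$ be a public set of $k$-clusterings, $x_0\in\mathcal L$ and
$\eta\le1/10$. For every $\beta$, each of the following rules returns $x$ with
$\err(x)\le(1+10\eta)\err(x_0)+\Delta$ with probability at least $1-\beta$.
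\begin{enumerate}
\item Sample $x\in\mathcal L$ with probability proportional to
$e^{-\epsilon\err(x)/8}$. This is $(\epsilon/4)$-DP, and
$\Delta=O\big(\frac{k\log^2k}{\eta\epsilon^2}+\frac{\log(1/\beta)}\epsilon\big)$.
\item Maximize $\sco_B$ over $\mathcal L$, where $B$ is a view with budget
$\epsilon/4$. This is $(\epsilon/4)$-local, and
$\Delta=O\big(\frac{k\log^2k}{\eta^3\epsilon^4}+\frac{\log(1/\beta)}{\eta\epsilon^2}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first rule is the exponential mechanism. If $\err(x)>\tau$, then
\eqref{eq:basic} gives $\err(x)\ge(1-\eta)\tau+\eta(d(x,x_0)-\err(x_0))$. By
Lemma~\ref{lem:count} with $\theta=\eta\epsilon/8$,
\[ \Pr[\err(x)>\tau]\le\exp\Big(\frac\epsilon8\big((1+\eta)\err(x_0)-(1-\eta)\tau\big)
   +\frac{144k\ln^2k}{\eta\epsilon}\Big). \]
Setting the right side equal to $\beta$ proves the first statement.

For the second, let $b=12/\epsilon$. Proposition~\ref{prop:conc}(a) and
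Lemma~\ref{lem:count} give
\[ \Pr\big[\exists x:\ Z_B(x,x_0)>2\eta d(x,x_0)+h\big]
   \le\sum_xe^{-2\eta(\eta d(x,x_0)+h)/b^2}
   \le\exp\Big(\frac{9b^2k\ln^2k}{\eta^2}-\frac{2\eta h}{b^2}\Big). \]
Choose $h$ so that this equals $\beta$. Outside this event, \eqref{eq:basic} and
\eqref{eq:Z} show that the maximizer satisfies
$(1-2\eta)\err(x)\le(1+2\eta)\err(x_0)+h$.
\end{proof}

Taking all $k$-clusterings as $\mathcal L$ and optimizing $\eta$ shows that the
exponential mechanism itself has expected cost
$\OPT+O(\sqrt{k\,\OPT}\log k/\epsilon+k\log^2k/\epsilon^2)$.

\begin{theorem}\label{thm:main}
Let $J$ be as in Theorem~\ref{thm:list}. There is an $\epsilon$-DP algorithm which
runs in time $n^{O(1)}J$ and, with probability at least $1-\beta$, finds a
$k$-clustering $x$ with
\[ \err(x,G)\le(1+\xi)\OPT+O\Big(\frac{k\log^2k}{\xi\epsilon^2}
   +\frac{\log(1/\beta)}\epsilon\Big). \]
There is a one-round $\epsilon$-local protocol with the same ratio, time and success
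probability, and additive error
$O\big(\frac{k\log^2k}{\xi^3\epsilon^4}+\frac{\log(1/\beta)}{\xi\epsilon^2}\big)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:list} with $\xi/3$ and $\beta/2$, and then
Lemma~\ref{lem:select} with $\eta=\xi/30$ and $\beta/2$. In the local case, the last
view is collected together with the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intromain}]
Use the same algorithms, but build the list with failure probability $n^{-2}$. For
fixed $k,\xi,\epsilon$ this takes polynomial time, and a failure adds at most $1$ to
the expected cost. The selection rules do not depend on $\beta$, so we can
integrate the tail bounds of Lemma~\ref{lem:select}.
\end{proof}

\subsection{Many clusters, strong privacy, and changing graphs}

The synthetic graph gives running times that are polynomial in $k$ and
$1/\epsilon$, apart from the non-private algorithm that is run on it.

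\begin{corollary}\label{cor:blackbox}
Suppose that there is a polynomial-time $\alpha$-approximation for minimizing
disagreements on complete graphs over a public family of $k$-clusterings, and let
$y$ be the best member of the family for $G$. Then a polynomial-time one-round
$\epsilon$-local protocol finds, with probability at least $1-\beta$, a member $x$
with
\[ \err(x,G)\le(1+\xi)\alpha\err(y,G)
   +\alpha\,(k/\xi)^{O(1)}\epsilon^{-4}\log^2\tfrac1{\epsilon\beta}. \]
\end{corollary}
\begin{proof}
Run the algorithm on the graph $H$ of Theorem~\ref{thm:synth}, built with $\xi/3$
and $\beta/4$. As $\Lambda\ge0$, its output satisfies
$\err(x,H)+\Lambda\le\alpha(\err(y,H)+\Lambda)$. Apply the theorem to both sides.
\end{proof}

By Proposition~\ref{prop:nonprivate}, this gives ratio $1+\xi$ for constant $k$ and
every $\epsilon$, and a constant ratio for every $k$ and $\epsilon$.

\paragraph{Continual observation.}
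Let the input be a sequence $G_1,\dots,G_T$ of complete graphs, $T\ge2$, fixed in
advance and revealed one at a time. Any number of labels may change in each step.
Two sequences are neighboring if they differ only on one pair during one interval
of time, throughout which the pair is positive in one sequence and negative in the
other. The whole sequence of outputs must be private.

\begin{corollary}\label{cor:continual}
There is an $\epsilon$-DP online algorithm, taking polynomial time per step, for
which the guarantee of Corollary~\ref{cor:blackbox} holds at all $T$ steps
simultaneously with probability at least $1-\beta$, with additive error
$\alpha\,(k/\xi)^{O(1)}\epsilon^{-4}\log^6T\,\log^2\frac T{\epsilon\beta}$.
\end{corollary}
\begin{proof}
For each pair, apply the binary tree mechanism \citep{DNPR,CSS} to the increments of
its label, starting from the value $0$. The increments of neighboring sequences
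differ by at most $4$ in total. So adding Laplace noise of scale
$4(1+\lceil\log_2T\rceil)/\epsilon'$ to all dyadic sums is $\epsilon'$-DP. At each
step this yields $A_{uv}+Z_{uv}$, where $A$ is the current matrix. The variables
$Z_{uv}$ are independent, with a known symmetric log-concave law whose standard
deviation satisfies $1\le\sigma=O(\log^{3/2}T/\epsilon')$.

By Chebyshev's inequality and unimodality, $p=\Pr[|Z_{uv}|<1]\ge3/(8\sigma)$. The
entries $\operatorname{sign}(A_{uv}+Z_{uv})/p$ have mean $A_{uv}$, so they form an
$O(\sigma)$-view of the current graph. Run $2k+1$ independent copies with
$\epsilon'=\epsilon/(2k+1)$. At each step, use these views in the proof of
Corollary~\ref{cor:blackbox}, with failure probability $\beta/T$.
\end{proof}

\end{document}
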